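\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}

\title{Optimal Rates and Efficiency of Maximum Likelihood Estimation for Ergodic Mixed Fractional Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the mixed fractional Vasicek model with $H>1/2$, the speed of mean reversion is estimated at rate $\sqrt T$, but the intercept only at rate $T^{1-H}$. This paper determines which drift parameters are slowed down by long memory in nonlinear, multidimensional models with state-dependent noise. The path is observed continuously, the drift is dissipative and linear in the parameter, and the noise coefficients and Hurst indices are known. The Brownian coefficient is bounded, Lipschitz and uniformly elliptic. The fractional components have indices $H_j>1/2$ and act through smooth, bounded, linearly independent vector fields. We prove that information grows more slowly than $T$ exactly in the drift directions that are constant linear combinations of these fields, and we find its asymptotics in every direction. The maximum likelihood estimator is strongly consistent, jointly asymptotically normal and efficient. For additive fractional noise with $H<1/2$ the same properties hold, with all rates equal to $\sqrt T$. In the Vasicek model with $H>1/2$, an arbitrarily small local perturbation of the fractional volatility makes the stationary mean estimable at rate $\sqrt T$, while the sample mean converges no faster than $T^{1-H}$.
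\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Interest rates and volatilities revert to a mean, and often show more memory than a diffusion allows. A simple model with both features is the mixed fractional Vasicek model
\begin{equation}\label{eq:vas}
dX_t=(\alpha-\beta X_t)\,dt+dW_t+dB^H_t,\qquad \beta>0,
\end{equation}
where $W$ is a Brownian motion and $B^H$ is an independent fractional Brownian motion (fBm). Building on the canonical representation of $W+B^H$ in \cite{CCK} and on the Ornstein--Uhlenbeck case in \cite{CK}, Cai, Huang and Xiao \cite{CHX} studied the maximum likelihood estimator (MLE) of $(\alpha,\beta)$ from a continuous record on $[0,T]$. For $H<1/2$ both components converge at rate $\sqrt T$. For $H>1/2$ the rate for $\alpha$ drops to $T^{1-H}$, and Remark 2 of \cite{CHX} leaves the joint law open because the two rates differ.

The slow rate agrees with the classical theory for the mean of a long-memory sequence \cite{Ad}, so it looks like an unavoidable cost of long memory. But \eqref{eq:vas} has a special feature: the intercept moves the state in exactly the same way as the fractional noise does. To separate the two explanations, we let the coefficients depend on the state and consider
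\begin{equation}\label{eq:model}
dX_t=\varphi(X_t)\theta\,dt+\sigma(X_t)\,dW_t+\sum_{j=1}^m\rho_j(X_t)\,dB^j_t,\qquad X_0=x_0\in\R^d,
\end{equation}
where $\theta\in\R^p$ is unknown and the $B^j$ are independent fBms with indices $H_j$.

The published theory that we know of does not cover this model. Without the Brownian term, the Vasicek MLE is treated in \cite{LR,TXY}, and local asymptotic normality (LAN) for nonlinear drifts with additive fractional noise in \cite{LNT,Chiba}. A fixed-point estimator for multiplicative fractional noise is given in \cite{ACM}. Likelihoods for mixed equations with additive noise follow from \cite{CCK}; see for example \cite{PR}. The recent LAN results \cite{CZ,CSZ,TYZ} concern Gaussian observations. For the scalar version of \eqref{eq:model}, Kozachenko, Melnikov and Mishura \cite{KMM} regard the standard MLE as unavailable, and prove consistency of a substitute under pathwise growth conditions. The obstacle is that, when $\rho/\sigma$ is not constant, dividing by the volatility no longer produces a Gaussian noise.

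We determine the optimal rates and the efficient joint limit law in \eqref{eq:model}. We assume a dissipative drift, a bounded elliptic Lipschitz $\sigma$, and either smooth bounded linearly independent $\rho_j$ with all $H_j>1/2$, or additive fractional noise with $H<1/2$. The noise coefficients and Hurst indices are known. In the long-memory case, the answer depends on the subspace
\[
S=\{z\in\R^p:\ \varphi(\cdot)z\in\operatorname{span}(\rho_1,\dots,\rho_m)\},
\]
where the span has constant coefficients. Outside $S$ the information is of order $T$, with a constant given by a variational formula. If $\varphi z=\sum_j y_j\rho_j$, the information in direction $z$ is asymptotic to $\sum_j y_j^2T^{2-2H_j}/v_{H_j}$, with explicit constants $v_H$, whatever $\sigma$ and the true drift are. The MLE attains the corresponding bounds jointly. For the Vasicek drift with one long-memory noise, the intercept is slow if and only if $\rho$ is constant. The case of constant coefficients answers the question in \cite{CHX}.

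Three classical ideas guide the proofs. The likelihood comes from a conditional Gaussianity property in the spirit of Liptser and Shiryaev \cite[Ch.~11]{LS}. It needs a different proof here, since $X$ need not be a semimartingale. The limit of the information is found from dual variational principles, as in stochastic homogenization \cite{JKO}. Ergodicity is obtained by adjoining the fractional noise to the state, as in \cite{HO}.

Section \ref{sec:prelim} gives the assumptions and tools. Section \ref{sec:results} constructs the estimator and states the results, which are proved in Section \ref{sec:proofs}. The Appendix contains the auxiliary results. Convergence in probability and in distribution as $T\to\infty$ are written $\xrightarrow{\PP}$ and $\xrightarrow{d}$. The letters $c,C$ denote positive constants that may change from line to line.

\section{Preliminaries}\label{sec:prelim}

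Let $W$ be a $d$-dimensional Brownian motion. Let $B=(B^1,\dots,B^m)$ consist of independent two-sided fBms, independent of $W$, with $\E(B^j_t)^2=|t|^{2H_j}$. Write $\rho$ for the $d\times m$ matrix with columns $\rho_j$. We use the following assumptions.
\begin{itemize}
\item[(A1)] $\varphi:\R^d\to\R^{d\times p}$ is locally Lipschitz with at most linear growth, and its columns are linearly independent functions. The map $\sigma:\R^d\to\R^{d\times d}$ is Lipschitz, and $\sigma$ and $\sigma^{-1}$ are bounded.
\item[(A2)] One of the following holds.
\begin{itemize}
\item[(L)] All $H_j\in(1/2,1)$. The $\rho_j$ are linearly independent smooth functions, bounded together with all their derivatives.
\item[(R)] All $H_j$ equal some $H\in(0,1/2)$, $m=d$, and $\rho=\Id$.
\end{itemize}
\item[(A3)] The true parameter satisfies $x\cdot\varphi(x)\theta\le C-c|x|^2$.
\end{itemize}
In case (L) the matrix $\rho(x)$ may be degenerate, and the fields $\rho_j$ need not commute.

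\begin{defn}
A mixed fractional diffusion is a continuous adapted solution of \eqref{eq:model}. The $W$-integral is an It\^o integral. In case (L) the $B$-integral is a Young integral, and the paths are required to be locally H\"older of every order below $1/2$.
\end{defn}

Well-posedness of such equations goes back to \cite{GN}. The form that we need is proved in the Appendix.

\begin{lem}\label{lem:erg}
Under (A1) and (A2), equation \eqref{eq:model} has a pathwise unique global strong solution for every $\theta$. If (A3) also holds, then $\sup_t\E|X_t|^2<\infty$, and there is a stationary solution $(\bar X_t,\,t\in\R)$ such that:
\begin{itemize}
\item[(i)] $\bar X$ is ergodic under the shift by any $\ell>0$;
\item[(ii)] $\E|\bar X_0|^2<\infty$, and the law of $\bar X_0$ is equivalent to Lebesgue measure;
\item[(iii)] the laws of $(X_t,\,t\ge1)$ and $(\bar X_t,\,t\ge1)$ are equivalent.
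\end{itemize}
\end{lem}

We write $\PP_\theta^T$ for the law of $X$ on $[0,T]$, and $(\F^X_t)$ for its filtration. The norm and inner product of $L^2(0,T)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Functions on $[0,T]$ are extended by zero. Put
\[
f_j(\lambda)=\Gamma(2H_j+1)\sin(\pi H_j)\,|\lambda|^{1-2H_j},
\]
and let $K$ be the Fourier multiplier $\diag(f_j)$. For $\psi,h\in L^2(\R;\R^m)$ define, with values in $[0,\infty]$,
\[
\K(\psi)=\sum_j\K_j(\psi_j)=\frac1{2\pi}\sum_j\int f_j|\hat\psi_j|^2d\lambda,\qquad
\K^*(h)=\frac1{2\pi}\sum_j\int f_j^{-1}|\hat h_j|^2d\lambda .
\]
Thus $\K(\psi)$ is the variance of $\int\psi\cdot dB$. In case (L), the $j$th component of $K$ is convolution with $H_j(2H_j-1)|t|^{2H_j-2}$. The formula for the bracket of the fundamental martingale of fBm \cite{NVV} then reads
\begin{equation}\label{eq:vH}
\sup_{\psi\in L^2(0,T)}\Big\{2\int_0^T\psi\,dt-\K_j(\psi)\Big\}=\frac{T^{2-2H_j}}{v_{H_j}},\qquad
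v_H=\frac{2H\,\Gamma(H+1/2)\,\Gamma(3-2H)}{\Gamma(3/2-H)}.
\end{equation}

For $0\le s<1$, let $\HH^s$ be the space of functions in the Sobolev space $H^s(\R)$ that are supported in $[0,T]$. We use three standard facts.
\begin{itemize}
\item[(S1)] $C_c^\infty(0,T)$ is dense in $\HH^s$.
\item[(S2)] Let $s<1/2$. A function on $[0,T]$ that is H\"older of order greater than $s$ belongs to $\HH^s$ and is a bounded multiplier on $\HH^s$. It is also the limit in $\HH^s$ of its left-point step approximations on uniform grids.
\item[(S3)] If $w$ is H\"older of order greater than $1-s$, then $\psi\mapsto\int\psi\,dw$ extends continuously from $C_c^\infty(0,T)$ to $\HH^s$. On the functions in (S2), the extension is the Young integral.
\end{itemize}
In case (R), for $h\in L^2(0,T)$, let $Gh\in\HH^{1/2-H}$ be the unique weak solution of $K(Gh)=h$ on $(0,T)$.

Finally, we recall how to shift $B$. In case (L), we call $h$ \emph{admissible} if $h=Ke$ for a deterministic $e\in C_c^\infty((0,T);\R^m)$, and we set
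\[
B[h]=\int e\cdot dB,\qquad \|h\|_B^2=\K(e).
\]
In case (R), we call $h$ admissible if it is bounded and $\F^X$-progressive. Here $B$ is a Volterra transform of a Brownian motion $W'$ with the same filtration on $[0,T]$. Adding $\int_0^\cdot h\,dt$ to $B$ amounts to adding $\int_0^\cdot\mathcal Th\,dt$ to $W'$, where
\[
\mathcal Th(t)=c_H\int_0^t(t-s)^{-1/2-H}(s/t)^{1/2-H}h(s)\,ds
\]
is a bounded causal operator on $L^2(0,T)$; see \cite{NO}. We set $B[h]=\int_0^T\mathcal Th\cdot dW'$ and $\|h\|_B^2=\|\mathcal Th\|^2=\K(Gh)$. For deterministic $h$, we have $B[h]=\int Gh\cdot dB$, since both sides are Wiener integrals with the same covariance with $B$.

In both cases, $B+\int_0^\cdot h\,dt$ has the law of $B$ on $[0,T]$ under the density $\exp(-B[h]-\frac12\|h\|_B^2)$. We write $\|h\|_B^2=\K(\psi)$ whenever $h=K\psi$ on $(0,T)$ and $\psi$ is supported in $[0,T]$.

\section{Estimators and asymptotic behavior}\label{sec:results}

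\subsection{The likelihood}

Define the observable processes
\[
u_t=\sigma^{-1}(X_t)\varphi(X_t),\qquad r_t=\sigma^{-1}(X_t)\rho(X_t).
\]
For $v\in L^2((0,T);\R^d)$, put
\begin{equation}\label{eq:var}
\I_T(v)=\max_{g\in L^2((0,T);\R^d)}\big\{2\langle v,g\rangle-\|g\|^2-\K(r^\top g)\big\}.
\end{equation}
The maximizer is the unique weak solution of
\begin{equation}\label{eq:g}
g+rK(r^\top g)=v\quad\text{on }(0,T),
\end{equation}
and $\I_T(v)=\langle v,g\rangle=\|g\|^2+\K(r^\top g)\le\|v\|^2$. Let $g(\cdot,T)$ be the matrix solution for $v=u$, and set
\[
I_T=\int_0^Tu_t^\top g(t,T)\,dt,\qquad\text{so that}\qquad z^\top I_Tz=\I_T(uz).
\]
For $r=v=1$, \eqref{eq:g} is the kernel equation of \cite{CCK,CHX}. In general its coefficients depend on the whole observed path.

\begin{thm}\label{th:lik}
Assume (A1) and (A2). There is a continuous $\F^X$-adapted process $Z$, not depending on $\theta$, such that for all $\theta\in\R^p$ and $T>0$,
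\begin{equation}\label{eq:lik}
\frac{d\PP^T_\theta}{d\PP^T_0}=\exp\Big(\theta^\top Z_T-\frac12\theta^\top I_T\theta\Big).
\end{equation}
Under the parameter $\theta$, the process $M=Z-I\theta$ is a continuous local martingale with $\langle M\rangle=I$.
\end{thm}

Formally, $Z_T=\int_0^Tg(t,T)^\top\sigma^{-1}(X_t)\,dX_t$. The integrand is anticipating, and the integral is defined by the limits \eqref{eq:ZL} and \eqref{eq:ZR} below. When $I_T$ is invertible, the MLE and its error are
\begin{equation}\label{eq:mle}
\hat\theta_T=I_T^{-1}Z_T,\qquad \hat\theta_T-\theta=I_T^{-1}M_T .
\end{equation}
Otherwise we put $\hat\theta_T=0$.

\subsection{General drift}

Let $F$ be a square integrable $\R^m$-valued functional of $\bar X$. Let $\nu_{F,j}$ be the spectral measure of the $j$th component of the stationary process $F_t=F(\bar X_{t+\cdot})$. We do not center $F$, so its mean contributes an atom at zero. Put
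\[
\bar\K(F)=\sum_j\int f_j\,d\nu_{F,j},\qquad \bar\K^*(F)=\sum_j\int f_j^{-1}\,d\nu_{F,j},
\]
where the integrands take their limiting values, $0$ or $\infty$, at $\lambda=0$. With $\bar u=(\sigma^{-1}\varphi)(\bar X_0)$ and $\bar r=(\sigma^{-1}\rho)(\bar X_0)$, define the matrix $\bar I=\bar I(\theta)$ by
\begin{equation}\label{eq:Ibar}
z^\top\bar Iz=\inf_h\big\{\E|\bar uz-\bar rh|^2+\bar\K^*(h)\big\}.
\end{equation}
The infimum is over square integrable functionals $h$ of $\bar X$. It is the least energy per unit time with which shifts of the two noises can imitate the drift $\varphi z$.

In case (L), let $S$ be the subspace defined in the Introduction and let $\Pi$ be the orthogonal projection onto it. Let $\mathsf C$ be the unique $m\times p$ matrix with $\varphi\Pi=\rho\,\mathsf C$, and set
\begin{equation}\label{eq:J}
J_T=T\bar I+\mathsf C^\top\Lambda_T\mathsf C,\qquad \Lambda_T=\diag\big(T^{2-2H_j}/v_{H_j}\big).
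\end{equation}
In case (R), set $S=\{0\}$ and $J_T=T\bar I$.

\begin{thm}\label{th:info}
Assume (A1)--(A3). Then $\ker\bar I=S$, the matrix $J_T$ is positive definite, and
\[
J_T^{-1/2}I_TJ_T^{-1/2}\xrightarrow{\PP}\Id .
\]
Moreover, almost surely, $I_T\ge cJ_T$ for all sufficiently large $T$.
\end{thm}

The next theorem is our main statistical result.

\begin{thm}\label{th:main}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] The MLE is strongly consistent, and $|J_T^{1/2}(\hat\theta_T-\theta)|=O(\sqrt{\log T})$ almost surely.
\item[(ii)] We have
\[
J_T^{1/2}(\hat\theta_T-\theta)\xrightarrow{d}\mathcal N(0,\Id),\qquad
(\hat\theta_T-\theta)^\top I_T(\hat\theta_T-\theta)\xrightarrow{d}\chi^2_p .
\]
\item[(iii)] The model is LAN at $\theta$ with rate matrix $J_T^{-1/2}$ and identity information. The MLE is asymptotically efficient in the sense of H\'ajek and Le Cam.
\item[(iv)] Let $0\ne a\in\R^p$. The optimal error scale $(a^\top J_T^{-1}a)^{1/2}$ for $a^\top\theta$ has exact order $T^{-1/2}$ if $a\perp S$. Otherwise it has exact order $T^{H(a)-1}$, where $H(a)$ is the largest $H\in\{H_1,\dots,H_m\}$ for which $a$ is not orthogonal to
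\[
S(H)=\{z:\ \varphi z\in\operatorname{span}(\rho_j:\,H_j\ge H)\}.
\]
\end{itemize}
\end{thm}

\begin{rem}
The confidence ellipsoid given by (ii) uses only $I_T$. It does not require $\bar I$, $S$ or the rates to be computed.
\end{rem}

\subsection{Vasicek drift}

Now let $d=m=1$, $\theta=(\alpha,\beta)^\top$ with $\beta>0$, and
\begin{equation}\label{eq:lv}
dX_t=(\alpha-\beta X_t)\,dt+\sigma(X_t)\,dW_t+\rho(X_t)\,dB^H_t .
\end{equation}

\begin{thm}\label{th:vas}
Let $H>1/2$, and let $\sigma$ and $\rho$ satisfy (A1) and (A2).
\begin{itemize}
\item[(i)] If $\rho$ is not constant, then $\bar I$ is invertible and $\sqrt T(\hat\theta_T-\theta)\xrightarrow{d}\mathcal N(0,\bar I^{-1})$.
\item[(ii)] If $\rho\equiv\gamma\ne0$, then $\bar I_{22}>0$ and
\[
\big(T^{1-H}(\hat\alpha_T-\alpha),\ \sqrt T(\hat\beta_T-\beta)\big)\xrightarrow{d}\mathcal N\big(0,\diag(\gamma^2v_H,\ 1/\bar I_{22})\big).
\]
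If $\sigma$ is also constant, then $1/\bar I_{22}=2\beta$.
\end{itemize}
\end{thm}

When $\rho$ is not constant, the stationary mean $\mu(\theta)=\E\bar X_0$ need not equal $\alpha/\beta$. The faster rate can nevertheless be carried over to it.

\begin{thm}\label{th:mean}
In \eqref{eq:lv}, let $H>1/2$, $\sigma\equiv1$ and $\rho=1+\varepsilon\chi$, where $0\ne\chi\in C_c^\infty(\R)$. There is $\varepsilon_0=\varepsilon_0(\theta,\chi)>0$ such that, for each fixed $\varepsilon$ with $0<|\varepsilon|<\varepsilon_0$,
\[
\mu(\hat\theta_T)-\mu(\theta)=O_{\PP}(T^{-1/2}),
\]
whereas $T^{1-H}\big(\frac1T\int_0^TX_t\,dt-\mu(\theta)\big)$ does not tend to zero in probability.
\end{thm}

Here $\mu(\hat\theta_T)$ may be defined arbitrarily when $\hat\beta_T\le0$. At $\varepsilon=0$, the optimal rate for $\mu=\alpha/\beta$ is $T^{1-H}$, so the conclusion is not uniform as $\varepsilon\to0$.

\begin{rem}
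As in \cite{CHX}, the noise coefficients and Hurst indices are known. For $H>3/4$ this is a real restriction, because a finite record does not determine them even in \eqref{eq:vas}; see \cite{Ch}. We do not treat unknown noise parameters, discrete observations, or a state-dependent $\rho$ with $H<1/2$.
\end{rem}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:lik}}

Fix $T$ and $z\in\R^p$, and work first with $\theta=0$. Put $v=uz$ and $N=\int_0^Tv\cdot dW$. We shall construct an $\F^X_T$-measurable vector $Z_T$ such that
\begin{equation}\label{eq:cond}
\text{given }\F_T^X,\qquad N\sim\mathcal N\big(z^\top Z_T,\ \|v\|^2-\I_T(v)\big).
\end{equation}
For this purpose we may assume that $\varphi$ is bounded and Lipschitz. Indeed, $X$ does not depend on $\varphi$ when $\theta=0$. Cutting $\varphi$ off outside a ball changes neither $N$ nor $v$ on the $\F^X_T$-measurable event that $X$ stays in that ball.

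\emph{Step 1: shifts that leave $X$ unchanged.} For admissible $h$, put
\[
U(h)=\int_0^T(r_th_t)\cdot dW_t-B[h],\qquad q(h)=\|rh\|^2+\|h\|_B^2 .
\]
The variable $q(h)$ is bounded and $\F_T^X$-measurable. Under the density $\exp(U(h)-q(h)/2)$, the pair
\[
\tilde W=W-\int_0^\cdot rh\,dt,\qquad \tilde B=B+\int_0^\cdot h\,dt
\]
has the law of $(W,B)$ on $[0,T]$. In case (L), this follows from the Cameron--Martin theorem for $B$ and Girsanov's theorem for $W$ given $B$. In case (R), it is Girsanov's theorem for $(W,W')$.

Since $\sigma\,d\tilde W+\rho\,d\tilde B=\sigma\,dW+\rho\,dB$, the process $X$ solves the same equation driven by $(\tilde W,\tilde B)$. By uniqueness, its law is unchanged. Hence
\[
\E\big(e^{U(h)}\mid\F^X_T\big)=e^{q(h)/2}.
\]
As $U$ is linear, any countable family of the $U(h)$ is conditionally centered Gaussian, with covariance given by the quadratic form $q$.

Let $g$ solve \eqref{eq:g}, and put $\psi=r^\top g$ and $h^*=K\psi$ on $(0,T)$. Then $v=g+rh^*$ and $\langle g,rh^*\rangle=\K(\psi)$, so
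\begin{equation}\label{eq:q}
q(h^*)=\|rh^*\|^2+\K(\psi)=\|v\|^2-\I_T(v).
\end{equation}
The shift $h^*$ is not admissible. In the next two steps we define $U(h^*)$ by approximation and show that $N-U(h^*)$ is observable.

\emph{Step 2: case (L).} Choose $s\in(1-\min_jH_j,\,1/2)$. The function $\psi$ solves
\begin{equation}\label{eq:psiL}
\psi+r^\top rK\psi=r^\top v\quad\text{on }(0,T).
\end{equation}
The operator on the left is injective on $L^2(0,T)$: pairing the homogeneous equation with $K\psi$ gives $\K(\psi)+\|rK\psi\|^2=0$. The restriction of $K$ to $(0,T)$ is compact on $\HH^s$, because its kernel can be approximated in $L^1(-T,T)$ by smooth kernels. By (S2) and the Fredholm alternative, $\psi\in\HH^s$.

Take an orthonormal basis $(e_k)$ of $\HH^s$ consisting of test functions. Let $\psi_n=\sum_{k\le n}\xi_ke_k$ be the partial sums of the expansion of $\psi$. The $\xi_k$ are $\F^X_T$-measurable. Put
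\[
\zeta_n=\sum_{k\le n}\xi_kU(Ke_k).
\]
Given $\F^X_T$, this is a centered Gaussian sequence, and $\zeta_n-\zeta_l$ has variance $q(K(\psi_n-\psi_l))\to0$. Thus $\zeta_n$ converges in probability to a variable $\zeta$ with conditional law $\mathcal N(0,q(h^*))$.

If $y$ is $\F^X$-adapted and H\"older of every order below $1/2$, then
\[
Y(y):=\int_0^Ty\cdot dW+\int_0^T(r^\top y)\cdot dB
\]
is the limit in probability of the left-point Riemann sums of $\int y^\top\sigma^{-1}(X)\,dX$. It is therefore $\F^X_T$-measurable. By the definitions,
\[
N-\zeta_n=Y(v)-\sum_{k\le n}\xi_kY(rKe_k)+\int_0^T\big(\psi_n+r^\top rK\psi_n-r^\top v\big)\cdot dB .
\]
The last integrand tends to zero in $\HH^s$ by \eqref{eq:psiL}. By (S3), the integral tends to zero almost surely. Consequently
\begin{equation}\label{eq:ZL}
z^\top Z_T:=\lim_{n\to\infty}\Big(Y(v)-\sum_{k\le n}\xi_kY(rKe_k)\Big)=N-\zeta
\end{equation}
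exists in probability, is linear in $z$, and is $\F^X_T$-measurable. Together with \eqref{eq:q}, this proves \eqref{eq:cond}.

\emph{Step 3: case (R).} Put $A=\sigma\sigma^\top(X)$, $b=\varphi(X)z$ and $V=\int_0^\cdot\sigma(X)\,dW$, so that $X=x_0+B+V$. Equation \eqref{eq:g} becomes
\begin{equation}\label{eq:psiR}
h^*=b-A\psi,\qquad \psi=G(b-A\psi).
\end{equation}
Choose $\tau$ with $\max(0,2H-1/2)<\tau<H$, and put $s=\tau+1-2H\in(1/2,1)$. The paths of $A$ and $b$ are H\"older of every order below $H$. Starting from $\psi\in L^2$, finitely many applications of (S2) and Lemma \ref{lem:G} to \eqref{eq:psiR} give $\psi\in\HH^s$.

Expand $\psi$ in $\HH^s$ as in Step 2, and put
\[
\zeta_n=U(b)-\sum_{k\le n}\xi_kU(Ae_k).
\]
The form $q$ is continuous on $L^2(0,T)$. As before, $\zeta_n$ therefore converges in probability to a variable $\zeta$ with conditional law $\mathcal N(0,q(h^*))$.

For admissible $y$ with paths in $\HH^\tau$, define
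\[
Y'(y)=B[y]+\int_0^TGy\cdot dV .
\]
The last integral is defined pathwise by (S3), since $Gy\in\HH^s$ and $1-s<1/2$. We claim that $Y'(y)$ is $\F^X_T$-measurable when $y$ is H\"older of order greater than $\tau$.

If $y$ is a deterministic step function, approximate $Gy$ in $\HH^s$ by test functions $e$. Then $Y'(y)$ is a limit in probability of the observable integrals $\int e\cdot dX$. If $y$ is an adapted step process, causality of $\mathcal T$ allows its coefficients to be taken outside the It\^o integral $B[y]$. Hence $Y'(y)$ is again observable. For H\"older $y$, the step approximations converge boundedly and in $\HH^\tau$, so both terms of $Y'$ converge in probability. This proves the claim.

Now $U(b)=N-B[b]$ and $U(Ae_k)=\int e_k\cdot dV-B[Ae_k]$. Therefore
\[
N-\zeta_n=Y'(b)-\sum_{k\le n}\xi_kY'(Ae_k)+\int_0^T\big(\psi_n-G(b-A\psi_n)\big)\cdot dV .
\]
By \eqref{eq:psiR} and Lemma \ref{lem:G}, the last integrand tends to zero in $\HH^s$. Thus \eqref{eq:cond} holds with
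\begin{equation}\label{eq:ZR}
z^\top Z_T:=\lim_{n\to\infty}\Big(Y'(b)-\sum_{k\le n}\xi_kY'(Ae_k)\Big).
\end{equation}

\emph{Step 4: the density.} We return to the original $\varphi$ and take $z=\theta$. Apply Girsanov's theorem to $W$ given $B$, stopping when $X$ leaves a ball. The equation with parameter $\theta$ has a unique solution that does not explode, so the stopping can be removed. Hence $X$ has law $\PP^T_\theta$ under the density $\exp(N-\|v\|^2/2)$. Conditioning this density on $\F_T^X$ and using \eqref{eq:cond} gives \eqref{eq:lik}.

\emph{Step 5: the martingale.} By \eqref{eq:var}, $I_t$ is nondecreasing and starts from zero. It is left continuous, because functions supported in $[0,t)$ are dense among the finite-energy functions on $[0,t]$. To see right continuity, let $t'\downarrow t$. The maximizers on $[0,t']$ are bounded in $L^2$, their weak limits are supported in $[0,t]$, and the functional in \eqref{eq:var} is weakly upper semicontinuous.

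Now work under the parameter $\theta$. By \eqref{eq:lik},
\begin{equation}\label{eq:exp}
\frac{d\PP^t_{\theta+z}}{d\PP^t_\theta}=\exp\Big(z^\top M_t-\frac12z^\top I_tz\Big)
\end{equation}
is a strictly positive martingale for every $z$. Its right limits along the rationals exist, and continuity of $I$ gives $\E\exp(z^\top(M_{t+}-M_t))=1$ for every $z$. So $M_{t+}=M_t$ almost surely, and we may take $M$ right continuous.

Let $T_a$ be the inverse of $t\mapsto t+\tr I_t$. These are bounded stopping times, and optional stopping in \eqref{eq:exp} gives
\[
\E\exp\big(z^\top(M_{T_{a'}}-M_{T_a})\big)\le\exp\big(|z|^2(a'-a)/2\big),\qquad a<a'.
\]
By Kolmogorov's criterion, $a\mapsto M_{T_a}$ is continuous, and hence so is $M$. Taking logarithms in \eqref{eq:exp} shows that $M$ is a semimartingale. If $D$ is its finite variation part, It\^o's formula gives $z^\top D+\frac12z^\top(\langle M\rangle-I)z=0$ for all $z$. Thus $D=0$ and $\langle M\rangle=I$. The measures $\PP^T_\theta$ are equivalent, so one continuous version of $Z$ serves for all $\theta$. \qed

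\subsection{Proof of Theorem \ref{th:info}}

The assertions are unaffected by an equivalent change of measure. By Lemma \ref{lem:erg}(iii), after such a change and an enlargement of the probability space, we may assume that $X_t=\bar X_t$ for $t\ge1$.

\emph{Step 1: $I_T/T\xrightarrow{\PP}\bar I$.} Since $2\langle h,r^\top g\rangle\le\K^*(h)+\K(r^\top g)$, formula \eqref{eq:var} implies
\[
\I_T(uz)\le\|uz-rh\|^2+\K^*(h),\qquad h\in L^2(\R;\R^m).
\]
Insert $h_t\mathbf 1_{[0,T]}(t)$, where $h$ is a functional of $\bar X$ with $\bar\K^*(h)<\infty$. By the ergodic theorem and Lemma \ref{lem:per}, the right side divided by $T$ tends in probability to the expression minimized in \eqref{eq:Ibar}.

For the opposite bound, the spectral theorem gives $\sup_h\{2\E(F\cdot h)-\bar\K^*(h)\}=\bar\K(F)$. The first term in \eqref{eq:Ibar} is a continuous convex function of $\bar rh$. Fenchel--Rockafellar duality therefore yields
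\[
z^\top\bar Iz=\sup_g\big\{2\E(\bar uz\cdot g)-\E|g|^2-\bar\K(\bar r^\top g)\big\}.
\]
For a functional $g$ with $\bar\K(\bar r^\top g)<\infty$, insert $g_t\mathbf 1_{[1,T]}(t)$ in \eqref{eq:var} and apply Lemma \ref{lem:per} again. The two bounds match, which proves the claim.

\emph{Step 2: directions outside $S$.} We show that almost surely, for all large $T$ and all $z$,
\begin{equation}\label{eq:fast}
z^\top I_Tz\ge cT\dist(z,S)^2 .
\end{equation}
Let $D_k=[1+k\ell,\,1+(k+1)\ell)$ for $k\ge0$. Sums over $k$ run over the blocks contained in $[0,T]$.

In case (R), take $\ell=1$ and $g=\sigma^\top(X)\psi$, where $\psi$ is a sum of functions in the spaces $H_0^1(D_k)$. Then $\|g\|^2+\K(\psi)\le C\|\psi\|^2_{H^1}$. Optimizing on each block gives
\[
z^\top I_Tz\ge c\sum_k\|\varphi(X)z\|^2_{H^{-1}(D_k)} .
\]
For $z\ne0$ the summands have positive expectation, by (A1) and Lemma \ref{lem:erg}(ii). The ergodic theorem, applied to the matrices of these quadratic forms, proves \eqref{eq:fast}.

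In case (L), we first note that
\begin{equation}\label{eq:block}
\K(\psi)\le C_\ell\|\psi\|^2\quad\text{if $\psi$ is supported in the blocks and has zero integral on each.}
\end{equation}
Indeed, $f_j(\lambda)\le C(1+\lambda^{-2})$, and the primitive of $\psi$ has $L^2$ norm at most $\ell\|\psi\|$.

On each $D_k$, let $g^\circ$ be the residual of $uz$ after orthogonal projection in $L^2(D_k)$ onto $\{ry:y\in\R^m\}$. Put $g^\circ=0$ outside the blocks. Then $\langle uz,g^\circ\rangle=\|g^\circ\|^2$, and \eqref{eq:block} applies to $r^\top g^\circ$. A small multiple of $g^\circ$ in \eqref{eq:var} gives
\[
z^\top I_Tz\ge c_\ell\sum_kQ_k(z),\qquad Q_k(z)=\min_{y\in\R^m}\int_{D_k}|u_tz-r_ty|^2dt .
\]
The matrix $R=\E\,\bar r^\top\bar r$ is positive definite, because the $\rho_j$ are linearly independent and $\bar X_0$ has full support. As $\ell\to\infty$, the ergodic theorem therefore gives
\[
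Q_0(z)/\ell\longrightarrow Q_\infty(z)=\min_{y\in\R^m}\E|\bar uz-\bar ry|^2
\]
almost surely. The convergence also holds in $L^1$, since $Q_0(z)\le\int_{D_0}|u_tz|^2dt$. The kernel of $Q_\infty$ is exactly $S$, and every $Q_k$ vanishes on $S$.

We can thus fix $\ell$ so large that $\E Q_0(z)\ge c\dist(z,S)^2$ and
\[
p_0:=\PP(R_0\ge\ell R/2)>0,\qquad\text{where }R_k=\int_{D_k}r_t^\top r_t\,dt .
\]
The ergodic theorem for the blocks now proves \eqref{eq:fast}.

Steps 1 and 2 complete the proof in case (R). From now on we are in case (L).

\emph{Step 3: directions in $S$.} For $y\in\R^m$, let $g_y$ be the maximizer in $\I_T(ry)$. By \eqref{eq:vH},
\begin{equation}\label{eq:upper}
\I_T(ry)+\|g_y\|^2=2\,y\cdot\int_0^Tr^\top g_y\,dt-\K(r^\top g_y)\le y^\top\Lambda_Ty .
\end{equation}
We show that this bound is asymptotically attained. Let $\mathbf e_j$ be a coordinate vector of $\R^m$, and let $\omega\in C[0,1]$. Put
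\[
\omega_k=p_0^{-1}\,\omega(k\ell/T)\,\mathbf 1_{\{R_k\ge\ell R/2\}},\qquad
g_t=T^{1-2H_j}\,\ell\,\omega_k\,r_tR_k^{-1}\mathbf e_j\quad(t\in D_k),
\]
with $g=0$ where $\omega_k=0$ and outside the blocks. Define $\omega^T(t/T)=\omega_k$ for $t\in D_k$, and $\omega^T=0$ elsewhere. Then
\[
r_t^\top g_t=T^{1-2H_j}\,\omega^T(t/T)\,\mathbf e_j+\psi^\circ_t ,
\]
where every component of $\psi^\circ$ has zero integral on every block. This exact cancellation is the reason for using $R_k$ in place of its expectation. It keeps the noises with longer memory than $B^j$ from contributing.

Both $g$ and $\psi^\circ$ are uniformly $O(T^{1-2H_j})$. By \eqref{eq:block},
\[
\|g\|^2+\K(\psi^\circ)=O(T^{3-4H_j})=o(T^{2-2H_j}).
\]
By the ergodic theorem, $\omega^T\to\omega$ weakly in $L^2(0,1)$, almost surely. The form $\K_j$ is compact on that space, so $\K_j(\omega^T)\to\K_j(\omega)$. Also $\K_j(\omega^T(\cdot/T))=T^{2H_j}\K_j(\omega^T)$. Inserting $g$ in \eqref{eq:var}, we obtain
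\[
\liminf_{T\to\infty}T^{2H_j-2}\,\I_T(r\mathbf e_j)\ge2\int_0^1\omega\,dt-\K_j(\omega).
\]
The supremum of the right side over $\omega$ is $1/v_{H_j}$.

By \eqref{eq:upper}, the matrix of the form $y\mapsto\I_T(r\Lambda_T^{-1/2}y)$ is at most $\Id$. We have just shown that its diagonal entries tend to one, so the matrix tends to $\Id$. Using \eqref{eq:upper} once more, we get, almost surely and uniformly in $y\ne0$,
\begin{equation}\label{eq:slow}
\frac{\I_T(ry)}{y^\top\Lambda_Ty}\longrightarrow1,\qquad \frac{\|g_y\|^2}{y^\top\Lambda_Ty}\longrightarrow0 .
\end{equation}

\emph{Step 4: cross terms.} Let $z''\in S$ and $y=\mathsf Cz''$, so that $uz''=ry$. By \eqref{eq:upper}, $z''^\top I_Tz''=o(T)$. Together with Step 1 and \eqref{eq:fast}, this gives $\ker\bar I=S$. By (A1), $\mathsf C$ is injective on $S$. Hence $J_T$ is positive definite and block diagonal with respect to $S^\perp\oplus S$.

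For $z'\perp S$, the ergodic theorem and \eqref{eq:slow} give
\[
|z'^\top I_Tz''|=|\langle uz',g_y\rangle|\le C\sqrt T\,|z'|\,\|g_y\|
=o(1)\,(z'^\top J_Tz')^{1/2}(z''^\top J_Tz'')^{1/2},
\]
almost surely and uniformly in $z'$ and $z''$. So the off-diagonal block of $J_T^{-1/2}I_TJ_T^{-1/2}$ tends to zero almost surely. The block on $S$ tends to the identity almost surely, by \eqref{eq:slow}. The block on $S^\perp$ tends to the identity in probability by Step 1, and is eventually bounded below by \eqref{eq:fast}. This proves the remaining assertions. \qed

\subsection{Proof of Theorem \ref{th:main}}

(i) We use the method of mixtures; see \cite{PLS}. Integrating \eqref{eq:exp} against a standard Gaussian law in $z$ shows that
\[
\det(\Id+I_t)^{-1/2}\exp\Big(\frac12M_t^\top(\Id+I_t)^{-1}M_t\Big)
\]
is a positive continuous martingale. It is therefore almost surely bounded. For large $T$, Theorem \ref{th:info} and the bound $\I_T(v)\le\|v\|^2$ give $\Id\le I_T\le CT\,\Id$. Thus
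\[
c\,|J_T^{1/2}(\hat\theta_T-\theta)|^2\le M_T^\top I_T^{-1}M_T\le2M_T^\top(\Id+I_T)^{-1}M_T=O(\log T).
\]
The least eigenvalue of $J_T$ grows like a positive power of $T$, so $\hat\theta_T\to\theta$ almost surely.

(ii) For fixed $z$, the continuous local martingale $t\mapsto z^\top J_T^{-1/2}M_t$ has bracket at time $T$ tending to $|z|^2$ in probability. The martingale central limit theorem gives $\Delta_T:=J_T^{-1/2}M_T\xrightarrow{d}\mathcal N(0,\Id)$. By \eqref{eq:mle} and Theorem \ref{th:info},
\begin{equation}\label{eq:lin}
J_T^{1/2}(\hat\theta_T-\theta)=\Delta_T+o_{\PP}(1).
\end{equation}
Both limits follow.

(iii) By \eqref{eq:exp}, uniformly for bounded $z$,
\[
\log\frac{d\PP^T_{\theta+J_T^{-1/2}z}}{d\PP^T_\theta}=z^\top\Delta_T-\frac12|z|^2+o_{\PP}(1).
\]
This is LAN. By \eqref{eq:lin} and Le Cam's third lemma, the MLE is regular and attains the bound in the convolution theorem \cite[Ch.~8]{vdV}.

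(iv) We have $a^\top J_T^{-1}a=\sup_{z\ne0}(a^\top z)^2/z^\top J_Tz$. Up to constant factors, $z^\top J_Tz$ equals
\[
T\dist(z,S)^2+\sum_jT^{2-2H_j}(\mathsf Cz)_j^2 ,
\]
with the sum absent in case (R). If $a\perp S$, then $|a^\top z|\le|a|\dist(z,S)$ gives the upper bound, and $z=a$ gives the lower bound. Otherwise, $a$ vanishes on the kernel of the seminorm
\[
\dist(z,S)+\sum_{j:\,H_j\le H(a)}|(\mathsf Cz)_j| .
\]
So $|a^\top z|$ is bounded by a multiple of this seminorm, and $a^\top J_T^{-1}a\le CT^{2H(a)-2}$. Any $z\in S(H(a))$ with $a^\top z\ne0$ gives the reverse inequality. \qed

\subsection{Proof of Theorem \ref{th:vas}}

Here $\varphi(x)=(1,-x)$, and (A3) holds because $\beta>0$. Since $\rho$ is bounded, an identity $z_1-z_2x=y\rho(x)$ with $z\ne0$ forces $z_2=0$ and $\rho$ constant. So $S=\{0\}$ in case (i). In case (ii), $S$ is the first coordinate axis and
\[
J_T=\diag\big(T^{2-2H}/(\gamma^2v_H),\ T\bar I_{22}\big).
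\]
Theorem \ref{th:main} gives both limit laws.

If $\sigma$ and $\rho=\gamma$ are constant, we can minimize in \eqref{eq:Ibar} frequency by frequency. Writing $f=f_1$, this gives
\begin{equation}\label{eq:const}
z^\top\bar Iz=\int\frac{\nu_z(d\lambda)}{\sigma^2+\gamma^2f(\lambda)},
\end{equation}
where $\nu_z$ is the spectral measure of $z_1-z_2\bar X$, namely
\[
\nu_z(d\lambda)=\Big(z_1-\frac\alpha\beta z_2\Big)^2\delta_0(d\lambda)+z_2^2\,\frac{\sigma^2+\gamma^2f(\lambda)}{2\pi(\beta^2+\lambda^2)}\,d\lambda .
\]
For $H>1/2$ we have $f(0)=\infty$, so $z^\top\bar Iz=z_2^2/(2\beta)$. \qed

\begin{rem}
For $H<1/2$ and $\sigma=\gamma=1$, formula \eqref{eq:const} holds with $f(0)=0$. The atom then adds $(z_1-\alpha z_2/\beta)^2$, which recovers the information matrix of \cite{CHX}.
\end{rem}

\subsection{Proof of Theorem \ref{th:mean}}

Let $F(x)=\int_0^xdy/\rho(y)$, which is increasing and bi-Lipschitz for small $\varepsilon$. The process $\Upsilon=F(X)$ solves
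\[
d\Upsilon=\tilde b_\theta(\Upsilon)\,dt+\tilde\sigma(\Upsilon)\,dW+dB^H,\qquad
\tilde b_\theta\circ F=\frac{\alpha-\beta x}{\rho}-\frac{\rho'}{2\rho^2},\qquad \tilde\sigma\circ F=\frac1\rho .
\]
Since $\chi$ has compact support, $\tilde b_\theta'=-\beta+O(\varepsilon)$ and $\tilde\sigma'=O(\varepsilon)$ uniformly. Choose $\varepsilon_0$ so that $|\tilde\sigma'|^2\le\beta/2$ and $-2\beta\le\tilde b'_{\vartheta}\le-\beta/2$ for all $\vartheta$ near $\theta$.

We use two perturbations of this equation. In each, the difference $\delta$ between the perturbed solution and $\Upsilon$ satisfies
\begin{equation}\label{eq:diff}
d\delta_t=(k_t+a_t\delta_t)\,dt+s_t\delta_t\,dW_t,\qquad\delta_0=0,
\end{equation}
with $-2\beta\le a_t\le-\beta/2$ and $s_t^2\le\beta/2$. It\^o's formula gives $\sup_t\E\delta_t^2\le C\sup_t\E k_t^2$.

First replace $\theta$ by a nearby $\vartheta$. Then $|k_t|\le C|\vartheta-\theta|(1+|X_t|)$. By Lemma \ref{lem:erg}, the time averages of the two solutions of \eqref{eq:lv} converge almost surely to $\mu(\vartheta)$ and $\mu(\theta)$. Fatou's lemma yields $|\mu(\vartheta)-\mu(\theta)|\le C|\vartheta-\theta|$. The first assertion now follows from Theorem \ref{th:vas}(i).

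Next replace $B^H_t$ by $B^H_t+kt$ with $k=T^{H-1}$, and call the resulting solution $X^k$. Now $k_t\equiv k$ in \eqref{eq:diff}. Hence $\delta\ge0$ and $\E\delta_t\ge k(1-e^{-2\beta t})/(2\beta)$. The nonnegative variable
\[
L_T=\frac1{kT}\int_0^T(X^k_t-X_t)\,dt
\]
therefore satisfies $\E L_T\ge c$ and $\E L_T^2\le C$ for $T\ge1$. So it does not tend to zero in probability.

By \eqref{eq:vH}, the shift $kt$ has squared Cameron--Martin norm $1/v_H$ on $[0,T]$, for every $T$. The laws of $X^k$ on $[0,T]$ are thus contiguous to those of $X$. If the time average of $X$ were $\mu(\theta)+o_{\PP}(k)$, the same would hold for $X^k$. This would give $L_T\xrightarrow{\PP}0$, a contradiction. \qed

\section{Appendix: Auxiliary results}

Fix $\eta\in(0,\min_jH_j)$, with $\eta>1/2$ in case (L). Let $\mathcal W$ be the closure, in the locally $\eta$-H\"older topology, of the smooth paths $\R\to\R^m$ that vanish at zero. It is a Polish space carrying the law $\mathbf Q$ of $B$. Write $b=\varphi\theta$.

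\begin{lem}\label{lem:frozen}
Assume (A1) and (A2). For $x\in\R^d$ and $w\in\mathcal W$, equation \eqref{eq:model} started at $x$, with $B$ replaced by $w$, has a pathwise unique global strong solution $X^{x,w}$. For $t>0$, the variable $X_t^{x,w}$ is continuous in probability in $(x,w)$, and its law is equivalent to Lebesgue measure.
\end{lem}

\begin{proof}
We use the flow transformation of \cite{CDFO}. Let $\Phi_t$ be the flow of $d\Phi=\rho(\Phi)\,dw$, and let $\Psi_t=\Phi_t^{-1}$. In case (R), $\Phi_t(x)=x+w_t$.

In case (L), $\Phi_t$ is a smooth diffeomorphism. On bounded time intervals, $\Phi_t(x)-x$, $\Psi_t(x)-x$ and their spatial derivatives are bounded, H\"older in $t$, and continuous in $w$; see \cite[Ch.~11]{FV}. Moreover,
\[
\Psi_t-\Psi_s=-(\nabla\Psi_s)\,\rho\,(w_t-w_s)+O(|t-s|^{2\eta}).
\]
Apply Taylor's formula along a partition. The first-order terms in $w$ cancel. The second-order terms that involve $w$ vanish in the limit, since $\eta>1/2$.

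In both cases, it follows that $X$ solves the equation if and only if $\Upsilon_t=\Psi_t(X_t)$ solves the It\^o equation
\[
d\Upsilon_t=\Big(\nabla\Psi_t\,b+\frac12\sum_{i,k}(\sigma\sigma^\top)_{ik}\,\partial_{ik}\Psi_t\Big)(\Phi_t(\Upsilon_t))\,dt+(\nabla\Psi_t\,\sigma)(\Phi_t(\Upsilon_t))\,dW_t .
\]
Its drift is locally Lipschitz with linear growth. Its diffusion coefficient is bounded, uniformly nondegenerate, Lipschitz in space and H\"older in time. Existence, uniqueness and stability are therefore classical. Without the drift, the equation has a strictly positive transition density \cite{Fr}. Adding the drift gives an equivalent law by Girsanov's theorem, and $\Phi_t$ and $\Psi_t$ preserve Lebesgue null sets.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:erg}]
Existence and uniqueness follow from Lemma \ref{lem:frozen} by conditioning on $B$.

We next prove the moment bound. On $[n,n+1]$, let $N_t=\int_n^t\sigma(X)\,dW+\int_n^t\rho(X)\,dB$, and let $[\,\cdot\,]_\kappa$ be the $\kappa$-H\"older seminorm. In case (L), choose $\kappa<1/2$ and $\epsilon\in(0,1)$ with $\epsilon\kappa+\eta>1$. Since $\rho$ is bounded and Lipschitz, $[\rho(X)]_{\epsilon\kappa}\le C[X]_\kappa^\epsilon$. The Young estimate, the Burkholder inequality and Kolmogorov's criterion give
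\[
[N]_\kappa\le\Xi_n\big(1+[X]_\kappa^\epsilon\big),
\]
where $\Xi_n\ge1$ has moments of every order, bounded uniformly in $n$. In case (R) this bound is immediate, with $\kappa=\eta$ and $\epsilon=1/2$.

Gronwall's lemma gives $\sup_{[n,n+1]}|X|+[X]_\kappa\le C(1+|X_n|+[N]_\kappa)$. Since $\epsilon<1$, it follows that for every $\delta>0$,
\begin{equation}\label{eq:N}
[N]_\kappa\le\delta|X_n|+C_\delta\,\Xi_n^{1/(1-\epsilon)} .
\end{equation}
By (A3) and linear growth,
\[
\frac{d}{dt}|X_t-N_t|^2=2(X_t-N_t)\cdot b(X_t)\le-c|X_t-N_t|^2+C\big(1+[N]_\kappa^2\big).
\]
So $|X_{n+1}|\le e^{-c/2}|X_n|+C(1+[N]_\kappa)$. Taking $\delta$ small in \eqref{eq:N}, we get
\[
|X_{n+1}|\le\lambda_0|X_n|+C\,\Xi_n^{1/(1-\epsilon)}\quad\text{with }\lambda_0<1 .
\]
Minkowski's inequality and the bound on $\sup_{[n,n+1]}|X|$ give $\sup_t\E|X_t|^2<\infty$.

Now let $\Theta_tw=w_{t+\cdot}-w_t$. By Lemma \ref{lem:frozen}, $(X_t,\Theta_tB)$ is a Feller Markov process on $\R^d\times\mathcal W$. Its second marginal is always $\mathbf Q$, so its laws are tight. The Krylov--Bogoliubov theorem gives an invariant law $\pi$ with second marginal $\mathbf Q$ and $\int|x|^2d\pi<\infty$. Let $\bar X$ be the first component of the corresponding two-sided stationary process.

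By Lemma \ref{lem:frozen}, any initial law with second marginal $\mathbf Q$ becomes equivalent to $\mathrm{Leb}\otimes\mathbf Q$ after any positive time. Applying this to $\pi$ proves (ii). Applying it also to $\delta_{x_0}\otimes\mathbf Q$, and using the Markov property, proves (iii).

For (i), let $E$ be an invariant set of the chain sampled at step $\ell$, with $\pi(E)>0$. Then $\pi(\cdot\mid E)$ is invariant for this chain. Its second marginal is $\Theta_\ell$-invariant and absolutely continuous with respect to $\mathbf Q$. It therefore equals $\mathbf Q$, because the increments of $B$ are mixing. Hence $\pi(\cdot\mid E)$ is equivalent to $\mathrm{Leb}\otimes\mathbf Q$, and so to $\pi$. Thus $\pi(E)=1$.
\end{proof}

The next lemma is the one-dimensional case of the Vishik--Eskin regularity theorem; see \cite{Gr}. We include the short proof.

\begin{lem}\label{lem:G}
In case (R), for $0\le\tau<H$, the operator $G$ is bounded from $\HH^\tau$ to $\HH^{\tau+1-2H}$.
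\end{lem}

\begin{proof}
Put $a=1/2-H$, and let $\psi=Gh$ with $h\in\HH^\tau$. Suppose that $\psi\in\HH^{\tau'}$ for some $\tau'\in[0,\tau]$; this holds for $\tau'=0$. Let $\chi$ be smooth, equal to one on $(-\infty,T/3]$ and to zero on $[2T/3,\infty)$. Put
\[
P=(1-\partial^2)^a=(1-\partial)^a(1+\partial)^a .
\]
The operator $P-(-\partial^2)^a$ and the commutator $[P,\chi]$ are bounded on $H^{\tau'}(\R)$, since $2a<1$. Hence $P(\chi\psi)$ agrees on $(0,\infty)$ with some $k\in H^{\tau'}(\R)$.

The operator $(1+\partial)^a$ preserves support in $[0,\infty)$. The output of $(1-\partial)^{-a}$ on $(0,\infty)$ depends only on its input there. As $(1+\partial)^a(\chi\psi)\in L^2$, we conclude that
\[
(1+\partial)^a(\chi\psi)=\mathbf 1_{(0,\infty)}\,(1-\partial)^{-a}k .
\]
The right side lies in $H^{\tau'+a}(\R)$, because $\tau'+a<1/2$. So $\chi\psi\in H^{\tau'+2a}(\R)$. The same argument at the other endpoint applies to $(1-\chi)\psi$. Finitely many iterations give $\psi\in\HH^{\tau+2a}$, and boundedness follows from the closed graph theorem.
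\end{proof}

\begin{lem}\label{lem:per}
Let $(F_t)$ be a real, measurable, stationary, ergodic and square integrable process with spectral measure $\nu$. Let $k(\lambda)=|\lambda|^a$ with $0<|a|<1$, and suppose that $\int k\,d\nu<\infty$. Then
\[
\frac1{2\pi T}\int k(\lambda)\,\Big|\int_0^Te^{-i\lambda t}F_t\,dt\Big|^2d\lambda\longrightarrow\int k\,d\nu\quad\text{in }L^1 .
\]
\end{lem}

\begin{proof}
Denote the left side by $\nu_T(k)$. Its expectation is $\int(\mathsf F_T*k)\,d\nu$, where $\mathsf F_T\le C\min(T,T^{-1}\lambda^{-2})$ is the Fej\'er kernel. We have $\mathsf F_T*k\to k$ wherever $k$ is finite.

Also $\mathsf F_T*k\le C(1+k)$ for $T\ge1$. For $a>0$ this follows from subadditivity of $k$. For $a<0$ it holds because the Hardy--Littlewood maximal function of $k$ is a constant multiple of $k$. By dominated convergence, $\E\nu_T(k)\to\int k\,d\nu$.

For $k_0\in C_c^\infty(\R)$, the variable $\nu_T(k_0)$ is the integral of the uncentered sample autocovariances of $F$ against an integrable function. The $L^1$ ergodic theorem gives $\nu_T(k_0)\to\int k_0\,d\nu$ in $L^1$. If $0\le k_0\le k$, then $\nu_T(k-k_0)$ is nonnegative, and its expectation tends to $\int(k-k_0)\,d\nu$. This can be made arbitrarily small by the choice of $k_0$.
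\end{proof}

\end{document}
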